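# The Fault-Tolerant Facility Location Problem with Submodular Penalties and Forbidden Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamiyama's algorithm for the fault-tolerant facility location problem with submodular penalties solves a sequence of subproblems in which each client is barred from some facilities that are already open. We ask what happens if each client can also be barred from at most $s$ facilities that still have to be paid for. For monotone submodular penalties, we give polynomial-time algorithms with ratio $s+5$ for every $s$, and with ratio $s+1$ for $s\ge 20$. For every fixed $s\ge1$ and $\varepsilon>0$, the ratio $s+1-\varepsilon$ requires exponentially many value queries. For linear penalties, we give a randomized $(\ln\ln s+O(1))$-approximation algorithm that runs in polynomial time for every fixed $s\ge3$, and we prove that the ratio $(1-\varepsilon)\ln\ln s$ is NP-hard for all sufficiently large $s$. The algorithms allow arbitrary connectivity requirements, and the lower bounds hold when all requirements are one.

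## 1 Introduction

The approximability of metric facility location is now understood: the lower bound $1.463\ldots$ of Guha and Khuller [11] can be attained (see [14] and the references there). Without the triangle inequality, the problem contains set cover, and the best ratio is logarithmic [16, 5].

Two extensions of the metric problem concern us. In the fault-tolerant problem of Jain and Vazirani [17], a client needs several distinct facilities. Byrka, Srinivasan and Swamy [3] gave a $1.725$-approximation for it. In the problem of Hayrapetyan, Swamy and Tardos [15], clients may be left unserved at a submodular penalty. Du, Lu and Xu [6] and Li, Du, Xiu and Xu [19] gave ratios $3$ and $2$ for it. Kamiyama [18] combined the two extensions and obtained a ratio logarithmic in the maximum requirement $R$. Guo and Li [13] later obtained $2.27$.

The core of Kamiyama's algorithm is a subproblem $S(H,K,\sigma)$, in which the facilities in $H$ are free and each client $j$ must avoid a set $\sigma(j)\subseteq H$. These prohibitions destroy the triangle inequality. The subproblem nevertheless has a $3$-approximation, because the analysis applies that inequality only to facilities outside $H$. This suggests the following question.

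*How does the approximability change if each $\sigma(j)$ may contain $s$ facilities outside $H$?*

This models clients that can veto a few suppliers. It also interpolates between the metric problem and set cover. Friggstad and Wu [10] studied incompatibilities among the clients of a facility, and noted that unrestricted facility-specific constraints capture set cover. We know of no earlier bound in terms of $s$.

We show that the answer depends sharply on the penalty function.

- **Submodular penalties.** In the value oracle model, the best ratio is exactly $s+1$ for every fixed $s\ge20$. It lies between $s+1$ and $s+5$ for every fixed $s\geq1$ (Theorems 3, 6 and 12).
- **Linear penalties.** The best ratio attainable in randomized polynomial time for fixed $s$ is $(1+o(1))\ln\ln s$ as $s\to\infty$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 11 and 13). This holds although the natural LP relaxation has integrality gap at least $s+1$.

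Thus submodular penalties alone cost a constant factor, vetoes alone cost $\ln\ln s$, and together they cost $s+1$. We do not improve the known constants for $s=0$.

We credit our tools where they are used. The closest precedent for the doubly logarithmic bound is the algorithm of Abbasi et al. [1] for submodular *opening* costs, which combines sampling with a tree embedding. Its ratio $O(\log\log|D|)$, where $D$ is the client set, was shown to be tight in [7]. Our bound must be independent of the size of the instance, which requires a local embedding.

**Organization.** Section 2 defines the problem and its relaxation. The algorithms are described in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 lists open questions.

**Notation.** We write $a^+:=\max\{a,0\}$. For a vector $w$ and a set $X$, we write $w(X):=\sum_{i\in X}w_i$. Rounding a vector and subtracting a scalar from it are done componentwise. The size of the input is denoted by $n$. Randomized algorithms may sample uniform and exponential random variables.

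## 2 Problem Formulation

An instance consists of facilities $F$ and clients $D$ in a metric space with distance $c$. Distinct elements may be at distance zero, and we write $c_{i,j}$ for $c(i,j)$. Facility $i$ has an opening cost $f_i\ge0$. Client $j$ has an integer requirement $0\le r_j\le|F|$ and a *forbidden set* $\sigma(j)\subseteq F$. The other facilities are *allowed* for $j$. Let $R:=\max_j r_j$ and $H:=\{i\in F\mid f_i=0\}$. We assume that
$$|\sigma(j)\setminus H|\le s\qquad(j\in D).$$

A monotone submodular function $\rho:2^D\to\mathbb R_+$ with $\rho(\emptyset)=0$ is given by a value oracle. Its Lovász extension is
$$h(z):=\int_0^\infty\rho(\{j\mid z_j>t\})\,dt\qquad(z\in\mathbb R_+^D).$$
The penalties are *linear* if $h(z)=\sum_jp_jz_j$ for some $p\geq0$. Very large values $p_j$ give the problem without penalties.

An assignment $(X,d,\varphi)$ consists of $X\subseteq F$, $d\in\mathbb Z_+^D$ and sets $\varphi(j)\subseteq X\setminus\sigma(j)$ with $|\varphi(j)|+d_j=r_j$. Its cost is
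$$f(X)+\sum_{j\in D}\sum_{i\in\varphi(j)}c_{i,j}+h(d),$$
and $\mathrm{OPT}$ is the minimum cost. The subproblem $S(H,K,\sigma)$ of [18] is an instance with $R=1$ and $s=0$.

**Lemma 1.** *The function $h$ is monotone and positively homogeneous, and $\int_0^1h(\lceil z-\theta\rceil)\,d\theta=h(z)$ for every $z\in\mathbb R^D_+$.*

*Proof.* The first two properties are immediate from the definition. For $0\le\theta<1$, we have $h(\lceil z-\theta\rceil)=\sum_{k\ge0}\rho(\{j\mid z_j>k+\theta\})$. Integrating over $\theta$ gives the third. □

We use the following relaxation.
$$
\begin{aligned}
\min\quad& f\cdot y+\sum_{i,j}c_{i,j}x_{i,j}+h(z)\\
\text{s.t.}\quad&\textstyle\sum_i x_{i,j}+z_j=r_j,\quad z_j\ge0&&(j\in D)\\
&0\le x_{i,j}\le y_i\le1&&(i\in F,\ j\in D)\\
&x_{i,j}=0&&(j\in D,\ i\in\sigma(j))\\
&y_i=1&&(i\in H).
\end{aligned}\tag{1}
$$
Its value is at most $\mathrm{OPT}$. Since $h$ is convex [20], the ellipsoid method solves it in polynomial time. We fix an optimal solution $(x,y,z)$.

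For $v\in F\cup D$, $j\in D$ and $t\ge0$, define
$$B(v,t):=\{i\in F\mid c(i,v)\le t\},\qquad A_j(t):=B(j,t)\setminus\sigma(j),\qquad \omega_j(t):=\sum_{i:\,c_{i,j}>t}x_{i,j}.$$
Then
$$\int_0^\infty\omega_j(t)\,dt=\sum_ic_{i,j}x_{i,j},\qquad y(A_j(t))\ge r_j-z_j-\omega_j(t).\tag{2}$$
Connecting $j$ to its $k$ nearest allowed facilities in $X$ costs
$$\int_0^\infty\bigl(k-|X\cap A_j(t)|\bigr)^+dt,\tag{3}$$
which is infinite if there are fewer than $k$ of them.

## 3 Algorithms

Each algorithm chooses a number $\lambda\geq1$. Facilities in $G:=\{i\mid y_i\ge1/\lambda\}$ are called *heavy* and are opened. The others are *light*. Put $\mu_i:=\lambda y_i<1$ for light $i$, and $\mu_i:=0$ for heavy $i$. Since $H\subseteq G$, each client forbids at most $s$ light facilities. Moreover,
$$f(G)+f\cdot\mu\le\lambda\, f\cdot y,\qquad y(A)\le|G\cap A|+\mu(A)/\lambda\quad(A\subseteq F).\tag{4}$$

### 3.1 Submodular penalties

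The first algorithm, **Simple**, uses a variant of the greedy rounding of Guha, Meyerson and Munagala [12].

**Step 1:** Set $\lambda:=s+5$.

**Step 2:** Set $\nu:=\mu$ and $Z:=\emptyset$. Scan the balls $B=B(j,t)$ with $j\in D$ and $t\in\{c_{i,j}\mid i\in F\}$ in nondecreasing order of $t$. While $\nu(B)\ge1$, do the following.

- **(2-a)** Add to $Z$ a cheapest facility $i\in B$ with $\nu_i>0$.
- **(2-b)** Decrease $\nu$ on $B$ by a total of one, keeping it nonnegative, so that $\nu_i$ becomes zero.

**Step 3:** Open $G\cup Z$ and set $d:=\lceil z-1/\lambda\rceil$. Connect each client $j$ to its $r_j-d_j$ nearest allowed open facilities.

The second algorithm, **Cells**, is for $s\ge20$. It uses filtering and Voronoi cells as in [4], and a random penalty threshold as in [19]. The same random number determines both the facilities and the penalties.

**Step 1:** Set $\lambda:=s+1$ and $\kappa:=\lceil\lambda/2\rceil$. If $\mu(F)<\kappa$, set $Z_\theta:=\emptyset$ for all $\theta\in[0,1)$ and go to Step 4.

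**Step 2:** Let $\operatorname{rad}(j):=\min\{t\mid\mu(B(j,t))\ge\kappa\}$. Scan the clients in nondecreasing order of $\operatorname{rad}$. Make $j$ a *center* unless some earlier center is within distance $2\operatorname{rad}(j)$ of $j$. Assign each facility to a nearest center, and let the *cell* $V_v$ consist of the facilities assigned to center $v$.

**Step 3:** For each center $v$, sort $V_v$ by distance from $v$. In this order, represent its facilities by consecutive intervals $(a,a+\mu_i]$ starting at $0$. For $\theta\in[0,1)$, let $Z_\theta$ consist of the facilities, from all cells, whose intervals contain one of the numbers $1-\theta,2-\theta,\ldots$.

**Step 4:** Set $X_\theta:=G\cup Z_\theta$ and $d^\theta:=\lceil z-\theta/\lambda\rceil$. This pair changes at $O(|F|+|D|)$ values of $\theta$. Try one $\theta$ from each resulting open interval, connect the clients as in **Simple**, and output the cheapest feasible assignment.

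### 3.2 Linear penalties

Assume that $s\ge3$ and $h(z)=\sum_jp_jz_j$. For $w\in[0,1]^F$, define
$$C_j(w):=\int_0^{p_j}\bigl(r_j-w(A_j(t))\bigr)^+dt.$$
Identify a set with its characteristic vector. The best assignment with open set $X$ then costs $f(X)+\sum_jC_j(X)$. By (2),
$$f\cdot y+\sum_jC_j(y)\le\mathrm{OPT}.\tag{5}$$

Set $\lambda:=4$. For each client $j$, define
$$q_j(t):=(r_j-|G\cap A_j(t)|)^+,\qquad \tau_j:=\min\bigl(\{p_j\}\cup\{t\mid\mu(A_j(t))\ge2q_j(t)\}\bigr),\qquad \bar q_j:=q_j(\tau_j).$$
Call $j$ *critical* if $\tau_j<p_j$ and $1\le\bar q_j<s$. For $v\in F\cup D$ and $j\in D$, define
$$b(v):=\min\bigl(\{\max_jp_j\}\cup\{t\mid\mu(B(v,t))\ge2s\}\bigr),\qquad p'_j:=\min\{p_j,3b(j)\}.$$

Given a laminar family $\mathcal L$ on $F\cup D$, let $c'(u,v)$ be the smallest diameter of a member containing both $u$ and $v$, or $\infty$ if there is none. Thus $c'\ge c$. For a set $Y$ of light facilities, define
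$$C'_j(Y):=\int_{\tau_j\le t<p'_j}\bigl(q_j(t)-|\{i\in Y\setminus\sigma(j)\mid c'(i,j)\le t\}|\bigr)^+dt,$$
$$\Phi(Y):=f(Y)+\frac1{\ln s}\sum_{j\text{ critical}}C'_j(Y).$$

The algorithm **Forest** is as follows.

**Step 1:** Compute $Z$ by Step 2 of **Simple**, with $\lambda=4$.

**Step 2:** Sample the laminar family $\mathcal L$ of Lemma 7 below.

**Step 3:** Find a set $Y$ of light facilities minimizing $\Phi$, and put $X_0:=G\cup Z\cup Y$.

**Step 4:** Add each facility $i$ to $X_0$ independently with probability $1-e^{-y_i\ln\ln s}$. Output the best assignment for the resulting set.

## 4 Analysis

### 4.1 The algorithm Simple

**Lemma 2.** *For every $\lambda$, Step 2 of **Simple** finds a set $Z$ of light facilities such that $f(Z)\le f\cdot\mu$ and*
$$|Z\cap B(j,3t)|\ge\lfloor\mu(B(j,t))\rfloor\qquad(j\in D,\ t\ge0).$$

*Proof.* Each iteration adds a new facility, whose cost is at most the cost of the unit of mass removed. This proves the cost bound.

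It suffices to prove the second claim for scanned balls $B=B(j,t)$. After $B$ is scanned, we have $\nu(B)<1$. Hence at least $\lfloor\mu(B)\rfloor$ iterations have removed mass from $B$ by then. Each of them belonged to a ball of radius at most $t$ that meets $B$, so it added a facility within distance $3t$ of $j$. □

**Theorem 3.** ***Simple** is a deterministic polynomial-time $(s+5)$-approximation algorithm.*

*Proof.* By (4) and Lemma 2, the opening cost is at most $\lambda f\cdot y$. If $d_j\ge1$, then $z_j>d_j-1+1/\lambda\ge d_j/\lambda$. Thus $d\le\lambda z$, and $h(d)\le\lambda h(z)$ by Lemma 1.

Fix $j$, and let $\delta(t):=(r_j-d_j-|(G\cup Z)\cap A_j(t)|)^+$. Fix $t$, and put $q:=r_j-d_j-|G\cap A_j(t)|$. Suppose that $\delta(3t)>0$. Then $q\ge\delta(3t)\ge1$. Also $\mu(A_j(t))<q+s$, since otherwise Lemma 2 supplies $q$ allowed light facilities within distance $3t$. By (2), (4) and $d_j\ge z_j-1/\lambda$,
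$$\omega_j(t)\ge q-\frac{1+\mu(A_j(t))}\lambda>q-\frac{q+s+1}\lambda\ge q\Bigl(1-\frac{s+2}\lambda\Bigr)=\frac{3q}\lambda.$$
Hence $\delta(3t)\le\lambda\omega_j(t)/3$ for all $t$. By (2) and (3), client $j$ can be connected at cost at most $\lambda\sum_ic_{i,j}x_{i,j}$. □

### 4.2 The algorithm Cells

Let $\theta$ be uniform in $[0,1)$. A *prefix* is a set of the form $V_v\cap B(v,t)$. By Step 3, each facility $i$ belongs to $Z_\theta$ with probability at most $\mu_i$, with equality if $\mu(F)\geq\kappa$. Every prefix $P$ satisfies
$$|Z_\theta\cap P|=\lfloor\mu(P)+\theta\rfloor.\tag{6}$$

**Lemma 4.** *If $\mu(B(j,t))\ge\kappa$, then there are disjoint prefixes, each of mass at least $\kappa$, whose union contains $B(j,t)$ and is contained in $B(j,7t)$.*

*Proof.* Distinct centers $v,v'$ satisfy $c(v,v')>2\max\{\operatorname{rad}(v),\operatorname{rad}(v')\}$. Therefore $B(v,\operatorname{rad}(v))\subseteq V_v$ for every center $v$.

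Since $\operatorname{rad}(j)\le t$, there is a center $v$ with $\operatorname{rad}(v)\le t$ and $c(j,v)\le2t$. For every cell $V_{v'}$ that meets $B(j,t)$, take the prefix $V_{v'}\cap B(v',3t)$. If $i\in V_{v'}\cap B(j,t)$, then $c(i,v')\le c(i,v)\le3t$. So these prefixes cover $B(j,t)$ and lie in $B(j,7t)$.

If $v'\ne v$, then $2\operatorname{rad}(v')<c(v,v')\le6t$. Thus $\operatorname{rad}(v')\le3t$ in every case, and each prefix has mass at least $\kappa$. □

**Lemma 5.** *Fix a client $j$, and let $\delta_\theta(t):=(r_j-d^\theta_j-|X_\theta\cap A_j(t)|)^+$. Then $\mathbb E\,\delta_\theta(7t)\le3\omega_j(t)$ for every $t\ge0$.*

*Proof.* If the fractional part of $z_j$ is less than $1/\lambda$, denote it by $\zeta$ and put $k:=r_j-\lfloor z_j\rfloor$. Otherwise put $\zeta:=0$ and $k:=r_j-\lceil z_j\rceil$. In both cases,
$$r_j-d_j^\theta=k-\mathbf 1[\theta<\lambda\zeta],\qquad r_j-z_j\ge k-\zeta,\qquad\lambda\zeta<1.$$
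Let $q:=k-|G\cap A_j(t)|$ and $m:=\mu(A_j(t))$. By (2) and (4),
$$\omega_j(t)\ge q-\zeta-m/\lambda.\tag{7}$$
Since $\delta_\theta(7t)\le q^+$, we may assume that $q\ge1$ and $\omega_j(t)<q/3$. As $\lambda\ge21$, inequality (7) gives $m>2q\lambda/3-1\ge\kappa$. Consider the prefixes of Lemma 4.

**Case 1: $q\ge2$.** Each prefix $P$ has $\mu(P)\ge\kappa\ge11$, so $\lfloor\mu(P)\rfloor\ge\frac{11}{12}\mu(P)$. By (6),
$$|Z_\theta\cap B(j,7t)|\ge\frac{11}{12}\Bigl(\frac{2q\lambda}3-1\Bigr)\ge q+\lambda-1=q+s.$$
The second inequality holds for $q=2$ whenever $\lambda\ge9$, and its left side grows faster in $q$ than its right side. At least $q$ of these facilities are allowed, so $\delta_\theta(7t)=0$.

**Case 2: $q=1$ and there are at least two prefixes.** They contain at least $2\kappa\ge s+1$ members of $Z_\theta$. One of them is allowed, so $\delta_\theta(7t)=0$.

**Case 3: $q=1$ and there is one prefix $P$.** Let $\Theta:=\{\theta\mid\delta_\theta(7t)=1\}$, and denote its measure by $|\Theta|$. We may assume that $\Theta\ne\emptyset$.

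Every $\theta\in\Theta$ satisfies $\theta\ge\lambda\zeta$ and $Z_\theta\cap P\subseteq\sigma(j)$, and hence $|Z_\theta\cap P|\le s$. By (6), $|Z_\theta\cap P|$ is nondecreasing in $\theta$ and varies by at most one. So the number of allowed facilities in $Z_\theta\cap P$ is at most $s$ for $\theta<\lambda\zeta$, is zero on $\Theta$, and is at most $s+1=\lambda$ elsewhere. Its expectation is $\mu(P\setminus\sigma(j))\ge m$. Therefore
$$m\le s\lambda\zeta+\lambda(1-\lambda\zeta-|\Theta|)=\lambda(1-\zeta-|\Theta|).$$
By (7), we obtain $\mathbb E\,\delta_\theta(7t)=|\Theta|\le\omega_j(t)$. □

**Theorem 6.** *For $s\ge20$, **Cells** is a deterministic polynomial-time $(s+1)$-approximation algorithm.*

*Proof.* By (4), we have $\mathbb E f(X_\theta)\le\lambda f\cdot y$. By Lemma 1 and $h\ge0$,
$$\mathbb E\,h(d^\theta)=\lambda\int_0^{1/\lambda}h(\lceil z-\theta'\rceil)\,d\theta'\le\lambda h(z).$$
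By (2), (3) and Lemma 5, the expected connection cost is at most $21\sum_{i,j}c_{i,j}x_{i,j}$. In particular, the assignment is feasible almost surely. Since $\lambda\ge21$, the expected total cost is at most $\lambda\,\mathrm{OPT}$. The output costs no more than this expectation. □

### 4.3 The algorithm Forest

**Lemma 7.** *In polynomial time, we can sample a laminar family $\mathcal L$ on $F\cup D$ with the following property. If $u,v\in F\cup D$ and $\mu(B(u,\tau))\ge1$, then*
$$\mathbb E\min\{c'(u,v),b(u)\}\le18\ln(2s)\,\bigl(c(u,v)+\tau\bigr).$$

The proof is deferred to Section 4.4.

**Lemma 8.** *A minimizer of $\Phi$ can be found in time $4^sn^{O(\min\{R,s\})}$.*

*Proof.* Let $\mathcal T$ consist of the sets $T$ of light facilities such that $|T\setminus\sigma(j)|<\bar q_j$ for some critical $j$. This family is closed under taking subsets, and
$$|\mathcal T|\le|D|\,2^s(|F|+1)^{\min\{R,s\}-1}.$$

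For fixed $j$ and $t$, the set $\{v\mid c'(v,j)\le t\}$ is either empty or the largest member of $\mathcal L$ that contains $j$ and has diameter at most $t$. Grouping the integrals according to this member gives
$$\Phi(Y)=\text{const}+f(Y)+\sum_{Q\in\mathcal L}w_Q(Y\cap Q).$$
Here $w_Q(T)$ is a nonnegative combination of terms $(q_j(t)-|T\setminus\sigma(j)|)^+$ with $t\ge\tau_j$. Hence $w_Q(T)=0$ whenever $T\notin\mathcal T$.

Restrict $\mathcal L$ to the light facilities, and extend it to a binary tree whose leaves are these facilities. The *state* of $Y$ at a node $Q$ is $Y\cap Q$ if this set belongs to $\mathcal T$, and is a special symbol otherwise. Because $\mathcal T$ is closed under subsets, the states at the two children determine the state at their parent. The state also determines $w_Q$. Dynamic programming therefore minimizes $\Phi$ in time $(|\mathcal T|+1)^2n^{O(1)}$. □

**Lemma 9.** *The set $X_0$ satisfies*
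$$\mathbb E\Bigl[f(X_0)+\frac1{\ln s}\sum_jC_j(X_0)\Bigr]=O(\mathrm{OPT}),$$
*where the hidden constant is absolute.*

*Proof.* For $t<\tau_j$, inequality (4) gives $r_j-y(A_j(t))\ge q_j(t)-\mu(A_j(t))/4>q_j(t)/2$. Thus
$$\tau_j\bar q_j\le\int_0^{\tau_j}q_j(t)\,dt\le2C_j(y).\tag{8}$$
Note that the integrand of $C_j(X_0)$ is at most $q_j(t)$.

Suppose first that $j$ is not critical. If $\tau_j=p_j$ or $\bar q_j=0$, then $C_j(X_0)\le2C_j(y)$. Otherwise $\mu(B(j,\tau_j))\ge2\bar q_j\ge\bar q_j+s$. By Lemma 2, the integrand vanishes for $t\ge3\tau_j$, so (8) gives $C_j(X_0)\le6C_j(y)$.

Suppose next that $j$ is critical. If $p'_j<p_j$, then $\mu(B(j,b(j)))\ge2s$. In that case $Z$ contains at least $s>\bar q_j$ allowed facilities within distance $p'_j$ of $j$. So the integrand always vanishes for $\max\{\tau_j,p'_j\}\le t<p_j$. Since $c'\ge c$, we obtain $C_j(X_0)\le2C_j(y)+C'_j(Y)$.

Together with (4) and Lemma 2, these bounds give
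$$f(X_0)+\frac1{\ln s}\sum_jC_j(X_0)\le4f\cdot y+\frac6{\ln s}\sum_jC_j(y)+\Phi(Y).\tag{9}$$

It remains to bound $\Phi(Y)$. Let $(X^*,d^*,\varphi^*)$ be optimal, and put $C_j^*:=\sum_{i\in\varphi^*(j)}c_{i,j}+p_jd_j^*$. For critical $j$, let $I_j$ consist of the $\bar q_j$ light facilities of $\varphi^*(j)$ nearest to $j$, or of all its light facilities if there are fewer. For $t\ge\tau_j$,
$$\bigl(q_j(t)-|I_j\cap B(j,t)|\bigr)^+\le r_j-|\varphi^*(j)\cap B(j,t)|.$$
Indeed, either $|I_j\cap B(j,t)|=\bar q_j$ and the left side is zero, or $I_j$ contains every light facility of $\varphi^*(j)\cap B(j,t)$.

The integral of the right side over $[0,p_j]$ is at most $C_j^*$. Replacing $c$ by $c'$ increases the left side by at most $|\{i\in I_j\mid c'(i,j)>t\}|$. Hence
$$C'_j(X^*\setminus G)\le C_j^*+\sum_{i\in I_j}\min\{c'(i,j),3b(j)\}.$$
Since $\mu(B(j,\tau_j))\ge2$, Lemma 7 and (8) show that the expectation of the right side is at most
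$$C_j^*+54\ln(2s)\bigl(C_j^*+2C_j(y)\bigr).$$
By (5), we get $\mathbb E\,\Phi(Y)\le\mathbb E\,\Phi(X^*\setminus G)=O(\mathrm{OPT})$. Substituting into (9) proves the lemma. □

Step 4 is a randomized form of greedy augmentation [11, 14]. We check that it works with arbitrary requirements.

**Lemma 10.** *Given $X_0$, the set $X$ produced in Step 4 satisfies $\mathbb E\,C_j(X)\le C_j(y)+C_j(X_0)/\ln s$ for every client $j$.*

*Proof.* Let each facility $i$ arrive at an independent exponential time of rate $y_i$. Let $X_\xi$ consist of $X_0$ and the facilities that have arrived by time $\xi$. Then $X$ is distributed as $X_{\ln\ln s}$.

Fix $A=A_j(t)$, and put $\delta_\xi:=(r_j-|X_\xi\cap A|)^+$ and $\eta:=(r_j-y(A))^+$. While $\delta_\xi>0$, it drops by one at rate
$$y(A\setminus X_\xi)\ge y(A)-|X_\xi\cap A|\ge\delta_\xi-\eta.$$
When $\delta_\xi=0$, the rate is zero, which is again at least $\delta_\xi-\eta$. Thus $\frac{d}{d\xi}\mathbb E\delta_\xi\le\eta-\mathbb E\delta_\xi$, and so $\mathbb E\delta_\xi\le\eta+e^{-\xi}\delta_0$. Integrating over $t\in[0,p_j]$ proves the claim. □

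**Theorem 11.** *For linear penalties and $s\ge3$, **Forest** runs in time $4^sn^{O(\min\{R,s\})}$, and its expected cost is at most $(\ln\ln s+O(1))\,\mathrm{OPT}$.*

*Proof.* Step 4 adds facility $i$ with probability at most $y_i\ln\ln s$. By Lemma 10, the expected cost given $X_0$ is at most
$$(\ln\ln s)\,f\cdot y+\sum_jC_j(y)+f(X_0)+\frac1{\ln s}\sum_jC_j(X_0).$$
The ratio follows from (5) and Lemma 9, and the running time from Lemmas 7 and 8. □

### 4.4 Proof of Lemma 7

We use the decomposition of Fakcharoenphol, Rao and Talwar [8], weighted by $\mu$ and cut off at the local scale $b$. Local embeddings of this kind were studied by Abraham, Bartal and Neiman [2]. We need only that $b$ is $1$-Lipschitz and that $\mu(B(v,t))<2s$ for $t<b(v)$.

Choose $\beta$ uniformly in $[0,1)$, and put $\Delta_k:=2^{k+\beta}$ for $k\in\mathbb Z$. Give each facility with $\mu_i>0$ an independent exponential clock of rate $\mu_i$. If $\mu(B(v,t))>0$, let $\pi(v,t)$ be the facility of $B(v,t)$ whose clock rings first.

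If $b(v)>0$, let $k(v)$ be the largest $k$ with $\Delta_k<b(v)/2$. For each $k\le k(v)$ with $\mu(B(v,\Delta_k))>0$, give $v$ the level-$k$ label
$$\bigl(k(v);\ \pi(v,\Delta_{k(v)}),\ldots,\pi(v,\Delta_k)\bigr).$$
A level-$k$ cluster consists of all points with a given level-$k$ label. Its diameter is at most $2\Delta_k$. The clusters of all levels form a laminar family $\mathcal L$. Balls do not change below the smallest positive distance, so only polynomially many levels have to be computed.

Put $a:=c(u,v)$. We may assume that $b(u)>4(a+\tau)$, since otherwise the claim is immediate. Then $b(v)\ge\frac34b(u)$, and
$$\Pr[k(u)\ne k(v)]\le|\log_2b(u)-\log_2b(v)|\le2a/b(u).$$
This event contributes at most $2a$ to the expectation.

Suppose that $k(u)=k(v)$. For $t\ge a+\tau$, both $B(u,t)$ and $B(v,t)$ contain $B(u,\tau)$, so $\pi(u,t)$ and $\pi(v,t)$ are defined. Let $k\le k(u)$ be the largest level at which $\Delta_k<a+\tau$ or $\pi(u,\Delta_k)\ne\pi(v,\Delta_k)$. If there is no such level, then $c'(u,v)=0$. If $k<k(u)$, then $u$ and $v$ share a level-$(k+1)$ cluster, so $c'(u,v)\le4\Delta_k$. If $k=k(u)$, then $b(u)\le4\Delta_k$. In all cases,
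$$\min\{c'(u,v),b(u)\}\le4(a+\tau)+\sum_{k:\ a+\tau\le\Delta_k<b(u)/2}4\Delta_k\,\mathbf 1[\pi(u,\Delta_k)\ne\pi(v,\Delta_k)].\tag{10}$$

Let $g(t):=\mu(B(u,t))$. If the first clock of $B(u,t+a)$ lies in $B(u,t-a)$, then $\pi(u,t)=\pi(v,t)$. Therefore
$$\Pr[\pi(u,t)\ne\pi(v,t)]\le1-\frac{g(t-a)}{g(t+a)}\le\ln g(t+a)-\ln g(t-a).$$
Averaging over $\beta$ shows that the expectation of the sum in (10) is at most
$$\frac4{\ln2}\int_{a+\tau}^{b(u)/2}\bigl(\ln g(t+a)-\ln g(t-a)\bigr)dt\le\frac{8a}{\ln2}\ln(2s).$$
Here the integral telescopes, and $1\le g(t)<2s$ for $\tau\le t<b(u)$. The total is at most $2a+4(a+\tau)+12a\ln(2s)\le18\ln(2s)(a+\tau)$. □

## 5 Lower Bounds

### 5.1 Submodular penalties

For $N>s$, a *block* consists of $N$ facilities of cost one and $M:=\binom Ns$ clients of requirement one, all at the same point. Each $s$-element set of these facilities is the forbidden set of exactly one client.

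Serving every client of a block takes $s+1$ facilities. On the other hand, $y_i=1/(N-s)$ serves all of them fractionally. Letting $N\to\infty$ shows that the integrality gap of (1) is at least $s+1$, even without penalties.

Theorem 11 gets around this gap for linear penalties. To show that nothing does so for submodular penalties, we hide a good facility in each block, using functions of the type introduced by Svitkina and Fleischer [23].

**Theorem 12.** *Fix $s\ge1$ and $\varepsilon>0$. Any algorithm that attains ratio $s+1-\varepsilon$ with constant probability needs $2^{\Omega(|F|+|D|)}$ value queries. This holds even if all requirements and opening costs are one and all points lie on a line.*

*Proof.* Choose $0<\eta<1$ with $(s+1)/(1+(s+1)\eta)>s+1-\varepsilon$, and let $N:=\lceil2s/\eta\rceil$. Place $m$ blocks on a line, with consecutive blocks at distance $(s+1)m$. Independently in each block, choose one facility uniformly at random. Let $P^*$ be the set of clients that forbid the chosen facility of their block. Define
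$$\rho_0(P):=(s+1)\min\{|P|,m\},\qquad\rho_1(P):=(s+1)\min\{|P|,\ m,\ \eta m+|P\setminus P^*|\}.$$
Both functions are monotone and submodular. For $\rho_1$, this follows by truncating the function $|P\setminus P^*|+\min\{|P\cap P^*|,\eta m\}$ at $m$.

Under $\rho_1$, opening the chosen facilities and leaving $P^*$ unserved costs at most $(1+(s+1)\eta)m$.

Under $\rho_0$, every assignment costs at least $(s+1)m$. This is clear if it uses a connection between two blocks. Otherwise, suppose that exactly $m'$ blocks have at most $s$ open facilities. Each of these blocks has an unserved client, so the cost is at least $(s+1)(m-m')+(s+1)m'$.

Fix a set $Q\subseteq D$, and a subset $Q'\subseteq Q$ of size $\min\{|Q|,m\}$. If $\rho_1(Q)\ne\rho_0(Q)$, then $|Q'\cap P^*|>\eta m$. The quantity $|Q'\cap P^*|$ is a sum of $m$ independent variables in $[0,M]$, and its mean is at most $ms/N\le\eta m/2$. Hoeffding's inequality gives
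$$\Pr[\rho_1(Q)\ne\rho_0(Q)]\le\exp\bigl(-\eta^2m/(2M^2)\bigr).$$

Consider an algorithm that makes at most $T$ queries. Fix its random bits and run it on $\rho_0$. This determines its queries and its set of unserved clients, independently of $P^*$. With probability at least $1-(T+1)\exp(-\eta^2m/(2M^2))$, the two functions agree on all these sets. In that event, the algorithm returns the same assignment on $\rho_1$, and its cost is at least $(s+1)m$. Since $|F|+|D|=\Theta(m)$, the theorem follows. □

### 5.2 Linear penalties

A label cover instance consists of a bipartite graph $(U,W,E)$, label sets $\Sigma$ for $U$ and $\Sigma'$ for $W$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=uw$ if $\pi_e$ sends the label of $u$ to the label of $w$. We use the following consequence of the hardness of 3SAT-5 [9] and the parallel repetition theorem [22].

*There is a constant $\gamma>0$ such that the following holds for every fixed $\ell\ge1$. Consider instances in which the vertices of $U$ have degree $3^\ell$, the vertices of $W$ have degree $5^\ell$, $|\Sigma|=7^\ell$ and $|\Sigma'|=2^\ell$. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $2^{-\gamma\ell}$ of the edges.*

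The covering gadget below is that of Feige [9], attached to tuples of edges in the manner of Moshkovitz [21]. Our addition is to use forbidden sets to remove all short detours in the graph metric.

**Theorem 13.** *For every $\varepsilon>0$ and every sufficiently large fixed $s$, it is NP-hard to approximate the problem with linear penalties within $(1-\varepsilon)\ln\ln s$. This holds even if all requirements are one and all opening costs are equal.*

*Proof.* We prove the bound $(1-4\varepsilon)\ln\ln s$ for $0<\varepsilon<1/4$. Put
$$k:=\lceil1/\varepsilon\rceil+1,\qquad\Gamma:=\lfloor(1-3\varepsilon)\ln\ln s\rfloor,\qquad t:=\bigl\lceil4\Gamma^2e^{(1+\varepsilon)^2\Gamma}/\varepsilon\bigr\rceil.$$
Let $\ell$ be the least positive integer with $k^2(2k\Gamma)^22^{-\gamma\ell}\le\varepsilon/4$. Thus $\ell=O(\log\Gamma)$, where the constant depends on $\varepsilon$.

Take a label cover instance with this $\ell$. The metric is the shortest-path distance in its graph, truncated at $t$.

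- For each $w\in W$, each sequence $e_1=u_1w,\ldots,e_k=u_kw$ of edges at $w$ (with repetitions allowed), and each map $\chi:\Sigma'\to\{1,\ldots,k\}$, place a client at $w$. Its penalty is $t$. Any larger penalty works equally well.
- For each $u\in U$ and $a\in\Sigma$, place a facility $(u,a)$ at $u$, with cost $\Gamma|D|/|U|$.
- The *own* facilities of a client are the pairs $(u_i,a)$ with $\chi(\pi_{e_i}(a))=i$. The client forbids every other facility at distance less than $t$.

A client pays one if an own facility is open, and pays at least $t$ otherwise. Each forbidden set has at most $7^\ell5^{\ell t}\le35^{\ell t}$ elements. We have
$$\ln\ln35^{\ell t}=(1+\varepsilon)^2\Gamma+O(\log\Gamma),\qquad(1+\varepsilon)^2(1-3\varepsilon)<1-\varepsilon.$$
So the forbidden sets have size at most $s$ when $s$ is large. For fixed $s$, the construction takes polynomial time.

Suppose that some labeling satisfies all edges. Open the facility $(u,a)$ whenever $a$ is the label of $u$. For each client, let $i$ be the value of $\chi$ at the label of $w$. The open facility at $u_i$ is then an own facility of the client. Hence $\mathrm{OPT}\le(\Gamma+1)|D|$.

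Now suppose that every labeling satisfies at most a fraction $2^{-\gamma\ell}$ of the edges. We claim that $\mathrm{OPT}\ge\Gamma^2|D|$. It suffices to consider assignments that open fewer than $\Gamma|U|$ facilities. Let $L(u)$ be the set of labels opened at $u$.

Choose $(w,e_1,\ldots,e_k)$ uniformly at random. By regularity, each $u_i$ is uniform in $U$. Markov's inequality shows that
$$\sum_{i=1}^k|L(u_i)|\le(1+\varepsilon)k\Gamma\tag{11}$$
holds with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$.

Fix $i\ne i'$. Let $\alpha$ be the probability that $|L(u_i)|,|L(u_{i'})|\le2k\Gamma$ and that the sets $\pi_{e_i}(L(u_i))$ and $\pi_{e_{i'}}(L(u_{i'}))$ intersect. We construct a random labeling. Give each $u$ a random element of $L(u)$. For each $w$, independently choose a random edge $e=uw$ and a random $a\in L(u)$, and give $w$ the label $\pi_e(a)$. Use arbitrary labels when a list is empty. In expectation, this labeling satisfies at least a fraction $\alpha/(2k\Gamma)^2$ of the edges. Hence $\alpha\le(2k\Gamma)^22^{-\gamma\ell}$.

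By the choice of $\ell$ and a union bound, with probability at least $\varepsilon/4$ inequality (11) holds and the $k$ sets $\pi_{e_i}(L(u_i))$ are pairwise disjoint. For such a tuple and a uniformly random $\chi$, the client has no open own facility with probability at least
$$(1-1/k)^{(1+\varepsilon)k\Gamma}\ge e^{-(1+\varepsilon)^2\Gamma}.$$
So the clients pay at least $t\cdot\frac\varepsilon4e^{-(1+\varepsilon)^2\Gamma}|D|\ge\Gamma^2|D|$, which proves the claim.

The gap is $\Gamma^2/(\Gamma+1)>\Gamma-1$, and this is at least $(1-4\varepsilon)\ln\ln s$ for large $s$. □

## 6 Conclusion

Allowing each client to forbid $s$ facilities of positive cost leads to two very different thresholds: $(1+o(1))\ln\ln s$ for linear penalties and fixed $s$, and $s+1$ for submodular penalties in the value oracle model when $s\ge20$.

Three questions remain. For $1\le s\le19$, the submodular threshold is only known to lie between $s+1$ and $\min\{s+5,21\}$. It would also be interesting to know whether explicitly given coverage penalties already force a ratio linear in $s$. Finally, the running time in Theorem 11 cannot be polynomial in both $n$ and $s$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since unbounded $s$ captures set cover, which is NP-hard to approximate within $\Omega(\log n)$ [5]. We do not know whether time $2^{O(s)}n^{O(1)}$, which we obtain for bounded $R$, is possible for arbitrary requirements.
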